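# The Itakura-Saito cost of degree reduction in covariance interpolation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Given the covariances $r_0,\dots,r_n$ of a scalar process and a rational prior of degree $m$, the matching spectral density closest to the prior in the Itakura-Saito distance has degree at most $m+n$. Here we determine how much distance is lost when the degree is lowered to $m+n-k$, where $1\le k\le\min\{m,n\}$. The priors are confined between two fixed positive bounds, and the results are sharp up to factors depending on $m$, $n$ and these bounds.**

If the minimal distance is at most $\delta\le 1$, the best interpolant of reduced degree is in the worst case at a distance of order $\delta^{1/(2k)}$. Hence the bound $m+n$ cannot be improved by any method that stays within a constant factor of the optimum. The dependence on the pole radius of the prior is also determined. For Gaussian processes with spectra in the same class, estimators of degree at most $m+n-k$ that match the sample covariances of $N$ observations have minimax risk of order $N^{-1/(2k)}$, with the Itakura-Saito loss truncated at one.

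## I. Introduction

Moment matching methods for spectral estimation are asked to do three things. The estimate should reproduce the measured covariances, it should respect what is known about the spectrum beforehand, and it should be realized by a small filter. Each of the last two requirements is well understood when it is combined with the first.

For a positive definite covariance sequence $r_0,\dots,r_n$ there is always a matching spectral density of degree at most $n$, and on an open set of data no lower degree is possible [1]. The solutions of degree at most $n$ are parameterized by their zeros ([2], [3]) and can be computed by convex optimization ([4], [5]).

If a prior spectral density is available, one may instead select the matching density closest to it. Enqvist and Karlsson [6] studied this problem for the Itakura-Saito distance, following the cross-entropy approach of Shore [7]. They showed that a prior of degree $m$ gives a minimizer of degree at most $m+n$, and they proposed the minimal value as a measure of how far the covariances are from the prior. The same additive degree bound was later obtained for filter banks and several channels ([8], [9]), and it is the lowest of the bounds obtained for the Alpha divergences in [10].

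These bounds concern exact minimizers. They leave open whether an interpolant of lower degree could be almost as close to the prior. Karlsson, Georgiou and Lindquist ([11], [12]) developed procedures for finding analytic interpolants of low degree with approximately a desired shape, and this is the closest earlier work that we know of. We are not aware of any result giving the sharp order of the loss that such a reduction entails.

In this paper that order is found for scalar priors lying between two fixed positive constants. Suppose that the minimal Itakura-Saito distance is at most $\delta\le1$. The best interpolant of degree at most $d$ then behaves as follows in the worst case.

| Degree bound | Distance to the prior |
|---|---|
| $d\ge m+n$ | at most $\delta$, by [6] |
| $d=m+n-k$, $\;1\le k\le\min\{m,n\}$ | of order $\delta^{1/(2k)}$ |
| $n\le d<m$ | of order $1$ |
| $d<n$ | no interpolant need exist |

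The second row is the main result, and the last two are simple complements. The lower bound comes from an explicit prior with a multiple pole near the unit circle. The upper bound comes from a construction that moves poles away from the circle while preserving both the covariances and positivity.

One application is to ARMA estimation. It is classical that estimates based on a fixed number of sample covariances can lose a constant factor in asymptotic efficiency [13]. We show that exact matching at reduced degree forces the worst-case rate $N^{-1/(2k)}$, even if the whole data record is used to choose among the interpolants.

Notation is set up in Section II and the distances are defined in Section III. The main theorem is given in Section IV, and the two estimates behind it are proved in Sections V and VI. Estimation is treated in Section VII. Section VIII contains conclusions, and Section IX gives two examples that mark the limits of the result.

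## II. Background

A spectral density is an even, nonnegative and integrable function on the unit circle $\mathbb T$. We write

$$\langle a,b\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}a(e^{i\theta})b(e^{-i\theta})\,d\theta,$$

and $\|\cdot\|_p$ is the $L_p$ norm for the measure $d\theta/2\pi$. For $\mathbf r=(r_0,\dots,r_n)$, the set of interpolants is

$$\mathfrak F_{\mathbf r}=\{\Phi\ge0\mid\langle\Phi,z^j\rangle=r_j,\ j=0,\dots,n\}.$$

The Toeplitz matrix of $\mathbf r$ is always assumed positive definite. Then $\langle\log\Phi,1\rangle$ is maximized over $\mathfrak F_{\mathbf r}$ by an all-pole density $\Phi_{\rm ME}$ of degree at most $n$, see, *e.g.*, [4].

The *degree* of a rational spectral density is its number of poles in the open unit disc, counted with multiplicity. This is the dimension of a minimal shaping filter. A general rational function is said to have *order* at most $\nu$ if it is a quotient of polynomials of degree at most $\nu$.

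If $\Psi$ is rational with covariances $\psi_j=\langle\Psi,z^j\rangle$, then

$$f(z)=\psi_0+2\sum_{j\ge1}\psi_jz^{-j}\tag{1}$$

is real, rational and proper, and $\Psi=\operatorname{Re}f$ on $\mathbb T$. The poles of $f$ are those of $\Psi$ in the unit disc.

Fix integers $m,n\ge1$ and a number $\kappa>1$. For $0\le w\le1$, let $\mathcal P_w$ be the set of rational densities $\Psi$ such that

$$\deg\Psi\le m,\qquad 1/\kappa\le\Psi\le\kappa\ \text{ on }\mathbb T,$$

and all poles of $f$ have modulus at most $1-w$. Thus $\mathcal P_0$ imposes no stability margin.

The letters $c$ and $C$ denote positive constants that depend only on $m,n,\kappa$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

For $\Psi\in\mathcal P_0$, the Hankel matrix $[\psi_{i+j+1}]_{i,j\ge0}$ has rank at most $m$ and norm at most $\kappa$. Its trace norm is therefore at most $m\kappa$. This bounds the sum of the absolute values along the main diagonal, and also along the first superdiagonal, *cf.* [14]. Using this and the Frobenius norm, we get

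$$|f(z)|\le(4m+1)\kappa\quad(|z|\ge1),\qquad\sum_{j\ge1}j\psi_j^2\le m\kappa^2.\tag{2}$$

## III. Distance Measures

### A. Itakura-Saito distance

The Itakura-Saito distance is

$$D(\Phi,\Psi)=\langle\varphi(\Phi/\Psi),1\rangle,\qquad\varphi(x)=x-\log x-1.$$

The inequality $\log x\le x-1$, applied to $\sqrt x$ and to $1/x$, gives

$$(\sqrt x-1)^2\le\varphi(x)\le(x-1)^2/x.$$

Also $|x-1|\le2|\sqrt x-1|+(\sqrt x-1)^2$. For $\Psi\in\mathcal P_0$ it follows that

$$\varphi(\Phi/\Psi)\ge c\min\{1,|\Phi-\Psi|^2\}\quad\text{pointwise},\tag{3}$$

$$\|\Phi-\Psi\|_1\le3\kappa\sqrt{D(\Phi,\Psi)}\quad\text{if }D(\Phi,\Psi)\le1,\tag{4}$$

$$D(\Phi,\Psi)\le2\kappa^2\|\Phi-\Psi\|_2^2\quad\text{if }\Phi\ge1/(2\kappa).\tag{5}$$

### B. Distance from a covariance sequence to a prior

Let $\Delta(\mathbf r,\Psi)$ be the infimum of $D(\Phi,\Psi)$ over $\mathfrak F_{\mathbf r}$. By [6, Theorem 4.1 and Corollary 4.4], for a positive rational prior $\Psi=A/B$ it is attained by

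$$\Phi_{\rm IS}=\frac{A}{B+AQ},$$

where $Q$ is a pseudo-polynomial of degree at most $n$.

Let $\Delta_d(\mathbf r,\Psi)$ be the value of the problem

$$\left[\begin{array}{ll}\inf\limits_\Phi&D(\Phi,\Psi)\\ \text{s.t.}&\Phi\in\mathfrak F_{\mathbf r}\text{ is rational},\quad\deg\Phi\le d\end{array}\right],\tag{6}$$

with value $+\infty$ if it is infeasible. For priors in $\mathcal P_0$ we thus have $\Delta_d=\Delta$ when $d\ge m+n$. The worst case over priors and data is

$$\mathcal E_d(\delta,w)=\sup\{\Delta_d(\mathbf r,\Psi)\mid\Psi\in\mathcal P_w,\ \Delta(\mathbf r,\Psi)\le\delta\}.$$

A lower bound on $\mathcal E_d$ applies to every method that returns an interpolant of degree at most $d$.

## IV. Itakura-Saito Approximation with moment and degree constraints

Throughout, $k$ is an integer with $1\le k\le\min\{m,n\}$. It counts the states saved relative to the bound $m+n$.

*Theorem 4.1:* Let $d=m+n-k$ with $1\le k\le\min\{m,n\}$. For $0<\delta\le1$ and $0\le w\le1$,

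$$\mathcal E_d(\delta,w)\asymp\min\left\{\frac{\delta}{w^{2k-1}},\ \delta^{1/(2k)}\right\},\tag{7}$$

with constants depending only on $m,n,\kappa$. In particular, $\mathcal E_d(\delta,0)\asymp\delta^{1/(2k)}$.

*Remark 4.1:* Any $\kappa>1$ is allowed, so the loss occurs for priors that are uniformly as close to white noise as we please.

The theorem rests on two propositions, proved in Sections V and VI. The first concerns the priors

$$\Psi_s=1+\gamma\operatorname{Re}\left(\frac{s}{z-1+s}\right)^m,\qquad\gamma=1-\frac1\kappa,\quad0<s\le1.\tag{8}$$

Since $|z-1+s|\ge s$ on $\mathbb T$ and $1+\gamma\le\kappa$, we have $\Psi_s\in\mathcal P_s$.

*Proposition 4.1:* Let $\Phi$ be a rational spectral density and put $e_j=\langle\Phi-\Psi_s,z^j\rangle$.

(a) If $\deg\Phi<m$, then $|\Phi-\Psi_s|\ge c$ on at least half of the arc $|\theta|\le s$.

(b) If $\deg\Phi\le m+n-k$ and $|e_j|\le2^{-n}|e_n|$ for $1\le j<n$, then

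$$|\Phi-\Psi_s|\ge c\min\{1,|e_n|s^{-k}\}$$

on at least half of that arc.

*Proposition 4.2:* There is an $\varepsilon_0>0$, depending only on $m,n,\kappa$, with the following property. Let $\Psi\in\mathcal P_w$ and $0<\varepsilon\le\varepsilon_0$, and assume that $|r_j-\psi_j|\le\varepsilon$ for $0\le j\le n$. Then some $\Phi\in\mathfrak F_{\mathbf r}$ of degree at most $m+n-k$ satisfies $1/(2\kappa)\le\Phi\le2\kappa$ and

$$\|\Phi-\Psi\|_2^2\le C\varepsilon^2\max\{w,\varepsilon^{1/k}\}^{1-2k}.$$

*Proof of Theorem 4.1:* Put $s=\max\{w,\delta^{1/(2k)}\}$, so that the right hand side of (7) is $\delta s^{1-2k}$.

For the lower bound, take the prior $\Psi_s\in\mathcal P_w$ and let $\mathbf r$ be the covariances of

$$\Psi_s+2\varepsilon\cos n\theta,\qquad\varepsilon=\sqrt\delta/(4\kappa).$$

This density is at least $1/(2\kappa)$, so (5) gives $\Delta(\mathbf r,\Psi_s)\le\delta$. Every $\Phi$ feasible in (6) has $e_n=\varepsilon\le s^k$ and $e_j=0$ for $j<n$. By Proposition 4.1(b) and (3),

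$$D(\Phi,\Psi_s)\ge c\,s\,\varepsilon^2s^{-2k}\ge c\,\delta s^{1-2k}.$$

For the upper bound, let $\Psi\in\mathcal P_w$ and $\Delta(\mathbf r,\Psi)\le\delta$. By (4), $|r_j-\psi_j|\le\varepsilon$ with $\varepsilon=3\kappa\sqrt\delta$. If $\varepsilon\le\varepsilon_0$, the bound follows from Proposition 4.2 and (5).

Otherwise $\delta s^{1-2k}\ge\delta\ge c$, and it suffices to bound $\Delta_d$ by a constant. The density $\Phi_{\rm ME}$ is feasible since $d\ge n$, and its entropy is at least that of $\Phi_{\rm IS}$. Hence

$$D(\Phi_{\rm ME},\Psi)\le D(\Phi_{\rm IS},\Psi)+\langle\Phi_{\rm ME}/\Psi,1\rangle\le1+\kappa r_0\le1+4\kappa^2.\tag{9}$$

This completes the proof. ■

We first record the remaining degrees.

*Corollary 4.1:* Let $0<\delta\le1$ and $0\le w\le1$. If $n\le d<m$, then $\mathcal E_d(\delta,w)\asymp1$. If $d<n$, then $\mathcal E_d(\delta,w)=\infty$.

The first claim follows from (9) and from Proposition 4.1(a), applied to $\Psi_1$ and its own covariances. For the second, take $\Psi=1$ and $\mathbf r=(1,0,\dots,0,\varepsilon)$ with $\varepsilon>0$ small. If $f$ is the function (1) of a rational interpolant, then $f-1$ has a zero of multiplicity exactly $n$ at infinity. It therefore has at least $n$ poles.

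*Corollary 4.2:* If $d<m+n$, no inequality $\Delta_d\le C\Delta$ holds for all $\Psi\in\mathcal P_0$ and all data. If $d=m+n-k$ and $w>0$, the supremum of $\Delta_d/\Delta$ over $\Psi\in\mathcal P_w$ and data with $0<\Delta\le1$ is of order $w^{1-2k}$.

For the upper bound on the ratio, use (7) with $\delta=\Delta$. For the lower bound, use the example in the proof with $\delta=w^{2k}$. The first claim follows by letting $w\to0$, together with Corollary 4.1.

The case $k=m=n$ is the rational covariance extension problem.

*Corollary 4.3:* Let $m=n$ and $0<\delta\le1$. There are $\Psi\in\mathcal P_0$ and $\mathbf r$ with $\Delta(\mathbf r,\Psi)\le\delta$ such that every covariance extension of degree at most $n$, whatever its zeros, is at distance at least $c\,\delta^{1/(2n)}$ from $\Psi$. The exponent is sharp.

*Remark 4.2:* The two propositions do not involve $D$. For sufficiently small $\delta$, (7) therefore remains true, over the same set of priors and data, when the objective in (6) is replaced by another integral distance. It is enough that its integrand obeys the lower bound in (3), and is at most $C|\Phi-\Psi|^2$ when $1/(2\kappa)\le\Phi\le2\kappa$. This covers $D(\Psi,\Phi)$, the squared Hellinger distance, and the Kullback-Leibler divergence with integrand $\Psi\log(\Psi/\Phi)-\Psi+\Phi$.

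## V. Priors with a multiple pole

The idea of the lower bound is that a density close to $\Psi_s$ must spend $m$ poles near $z=1$. The remaining $n-k$ poles cannot produce the required change in the covariances, and the poles near $z=1$ can do so only through a large change in the spectrum.

We need to pass from a bound on an arc to a bound on a closed contour. The following lemma is an elementary variant of the classical Cartan and Remez estimates, *cf.* [15].

*Lemma 5.1:* Let $R$ be rational of order at most $\nu$, where $\nu\ge1$, and let $a\in\mathbb C$ and $t>0$. Let $S$ be a closed subset of a line or a circle, of length at least $t/2$ and contained in $|z-a|\le2t$. If $|R|\le M$ on $S$, then there is a $\rho\in[t/4,t/2]$ such that $|R|\le C_\nu M$ on $|z-a|=\rho$. Here $C_\nu$ depends only on $\nu$.

*Proof:* After an affine change of variable, $a=0$ and $t=1$. A disc of radius $\sigma$ meets a line or a circle in length at most $2\pi\sigma$. Hence $S$ contains $\nu+1$ points with mutual distances at least $1/(4\pi(\nu+1))$.

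Write $R=p/q$, where

$$q(z)=\prod_j\frac{z-b_j}{\max\{1,|b_j|\}}$$

and the $b_j$ are the finite poles. At the chosen points $|p|\le3^\nu M$. By Lagrange interpolation, $|p|\le C'_\nu M$ for $|z|\le1$.

Choose $\rho\in[1/4,1/2]$ at distance at least $1/(10\nu)$ from every $|b_j|$. This is possible since the excluded values have total length at most $1/5$. On $|z|=\rho$ every factor of $q$ has modulus at least $1/(10\nu)$, and the lemma follows. ■

*Proof of Proposition 4.1:* Put $a=1-s$ and $R=\Phi-\Psi_s$. As a rational function,

$$\Psi_s(z)=1+\frac\gamma2\left(\frac s{z-a}\right)^m+\frac\gamma2\left(\frac{sz}{1-az}\right)^m,$$

and $R$ has order at most $4m+2n$.

Let $\tau$ be a median of $|R|$ on the arc $|\theta|\le s$. Then each of the inequalities $|R|\le\tau$ and $|R|\ge\tau$ holds on at least half of the arc, and it suffices to bound $\tau$ from below. The arc lies in $|z-a|\le2s$. Lemma 5.1 gives a circle $\Gamma$ with center $a$ and radius at most $s/2$ on which

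$$|R|\le C\tau.$$

This circle lies in the open unit disc and passes through no pole of $\Phi$.

Assume first that $\Phi$ has fewer than $m$ poles inside $\Gamma$, as is the case in (a). Let $p$ be a monic polynomial of degree $m-1$ that cancels these poles and has all its zeros inside $\Gamma$. Then $\oint_\Gamma\Phi p\,dz=0$ and $|p|\le s^{m-1}$ on $\Gamma$, so

$$\frac{\gamma s^m}2=\left|\frac1{2\pi i}\oint_\Gamma\Psi_sp\,dz\right|=\left|\frac1{2\pi i}\oint_\Gamma Rp\,dz\right|\le C\tau s^m.$$

Thus $\tau\ge c$.

In the remaining case of (b), $\Phi$ has at most $n-k$ poles between $\Gamma$ and $\mathbb T$. Let $q$ be the monic polynomial with these poles as zeros, and put

$$\chi(z)=(z-a)^{n-1-\deg q}q(z)=\sum_{j=0}^{n-1}\chi_jz^j.$$

The polynomial $\chi$ is monic with all zeros in the unit disc, so $\sum|\chi_j|\le2^{n-1}$. It vanishes at least $k-1$ times at $a$, so $|\chi|\le Cs^{k-1}$ on $\Gamma$. Since $R\chi$ is analytic between the two circles,

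$$\sum_{j=1}^n\chi_{j-1}e_j=\frac1{2\pi i}\oint_{\mathbb T}R\chi\,dz=\frac1{2\pi i}\oint_\Gamma R\chi\,dz.$$

By the assumption on the $e_j$, the left hand side has modulus at least $|e_n|/2$. The right hand side has modulus at most $C\tau s^k$. Hence $\tau\ge c|e_n|s^{-k}$. ■

## VI. Moving the poles of the prior

To save $k$ states we correct the covariances by a term that shares $k$ poles with the prior. This works directly if those poles are far enough from the circle. Otherwise they must first be moved, and the difficulty is to do so without changing $\psi_0,\dots,\psi_n$ or losing positivity.

Let $\Psi\in\mathcal P_0$ and let $f$ be given by (1). List the poles of $f$ with multiplicity, adding copies of $0$ if necessary so that the list has $m$ entries. All entries will be called poles.

Select a sublist $I$ that is closed under conjugation and has $\ell\in\{k,k+1\}$ entries. This is done by taking conjugate pairs first and real poles afterwards, until there are at least $k$ entries. Put

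$$\omega(z)=\prod_{b\in I}(z-b),\qquad q(z)=\prod_{b\notin I}(z-b),$$

so that $\omega q$ is a denominator of $f$. Denominators need not be in lowest terms.

*Lemma 6.1:* There is an $\eta_0>0$, depending only on $m,n,\kappa$, such that the following holds for $0<\eta\le\eta_0$. There are a real polynomial $\tilde\omega=\prod_{b\in I}(z-\tilde b)$, with $|\tilde b|<1$ and $|\tilde b-b|\le C\eta^{1/\ell}$, and a real proper rational function $g$ with denominator $z^{n-k}\tilde\omega q$, such that

1. $g-f=O(z^{-n-1})$ at infinity,
2. $|\tilde\omega|\ge c(|\omega|+\eta)$ on $\mathbb T$,
3. $|g-f|\le C\eta/(|\omega|+\eta)$ on $\mathbb T$,
4. $3/(4\kappa)\le\operatorname{Re}g\le\kappa+1/(4\kappa)$ on $\mathbb T$.

*Remark 6.1:* The formula used for $g$ is Hermite's interpolation integral [16]. Separating principal parts with bounds that depend only on the number of poles is an idea of Gonchar and Grigoryan [17]. Such bounds alone do not preserve positivity, and for this we arrange a gap between the scales of the poles.

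*Proof:* Let $L\ge64$. It will be fixed at the end, and until then the constants do not depend on $L$.

*Step 1: a gap between scales.* Put $\lambda(z,t)=\prod_{b\in I}(|z-b|+t)$. As $a$ runs over the poles, $\lambda(a,1-|a|)$ takes at most $m$ values. So one of the intervals

$$(\eta L^{\ell j},\ \eta L^{\ell(j+1)}),\qquad j=0,\dots,m,$$

contains none of them. Let $\eta_1$ be its right endpoint, and define

$$W(z)=\min\{t\ge0\mid\lambda(z,t)\ge\eta_1\}.$$

Then $W(\bar z)=W(z)$ and $\lambda(z,W(z))=\max\{|\omega(z)|,\eta_1\}$. Since $\lambda(z',t+|z-z'|)\ge\lambda(z,t)$, we have

$$|W(z)-W(z')|\le|z-z'|.$$

We take $\eta_0$ so small, depending on $L$, that $W\le\eta_1^{1/\ell}\le1/2$.

By the choice of $\eta_1$ and the inequality $\lambda(a,Lt)\le L^\ell\lambda(a,t)$, every pole $a$ is of one of two kinds:

$$\text{wide: }\ W(a)\le1-|a|,\qquad\quad\text{narrow: }\ W(a)\ge L(1-|a|).$$

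For narrow $a$ we have $a\ne0$ and $\lambda(a,W(a))=\eta_1$.

*Step 2: the new poles.* For $b\in I$, put $\tilde b=b$ if $b$ is wide and $\tilde b=(1-W(b))b$ if $b$ is narrow. In both cases $|\tilde b|<1$ and

$$|\tilde b-b|\le W(b)\le1-|\tilde b|.$$

For $z\in\mathbb T$ this gives

$$|z-b|+W(z)\le2|z-b|+W(b)\le5|z-\tilde b|.$$

Multiplying over $I$, the real polynomial $\Omega=z^{n-k}\tilde\omega$ satisfies

$$|\Omega|=|\tilde\omega|\ge5^{-\ell}\max\{|\omega|,\eta_1\}\quad\text{on }\mathbb T.\tag{10}$$

If $a$ is narrow and $|\zeta-a|\le W(a)$, then

$$|\zeta-\tilde b|\le W(a)+|a-b|+W(b)\le2(|a-b|+W(a)).$$

Hence

$$|\Omega(\zeta)|\le C\eta_1\quad\text{for }|\zeta-a|\le W(a),\ a\text{ narrow}.\tag{11}$$

*Step 3: the new function.* For each narrow $a$, apply Lemma 5.1 to $f$ with $t=1-|a|$. Take for $S$ the radial segment of length $t$ going outwards from $a/|a|$. By (2), we obtain a disc with center $a$ and radius at most $(1-|a|)/2$ on whose boundary $|f|\le C$. This disc contains no wide pole, since each of its points $b$ satisfies

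$$W(b)\ge(L-\tfrac12)(1-|a|)>\tfrac32(1-|a|)\ge1-|b|.$$

Let $\Gamma$ be the positively oriented boundary of the union of these discs, and let $\Gamma_a$ be its part on the circle about $a$. Then $\Gamma_a$ has length at most $\pi(1-|a|)$, and $|z-\zeta|\ge|z-a|/2$ for $\zeta\in\Gamma_a$ and $|z|\ge1$.

Write $f=f_0+f_1$, where $f_1$ is the sum of the principal parts at the narrow poles. For $|z|\ge1$,

$$f_1(z)=\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)}{z-\zeta}d\zeta,\qquad|f_1(z)|\le C\sum_{a\text{ narrow}}\frac{1-|a|}{|z-a|}.\tag{12}$$

Define $g=f_0+g_1$, where

$$g_1(z)=\frac1{2\pi i}\oint_\Gamma f(\zeta)\,\frac{\Omega(z)-\Omega(\zeta)}{(z-\zeta)\Omega(z)}\,d\zeta.\tag{13}$$

The function $g_1$ is strictly proper with denominator $\Omega$. It is real, being a sum of residues over a set closed under conjugation. The function $f_0$ has only wide poles, and these were not moved, so $\tilde\omega q$ is a denominator of $f_0$. Thus $g$ has denominator $\Omega q$, as required. Moreover,

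$$f(z)-g(z)=\frac1{2\pi i\,\Omega(z)}\oint_\Gamma\frac{f(\zeta)\Omega(\zeta)}{z-\zeta}d\zeta.$$

Since $\deg\Omega\ge n$, property 1 follows. By (10) and (11),

$$|f-g|\le\frac{C\eta_1}{\max\{|\omega|,\eta_1\}}\quad\text{on }\mathbb T.\tag{14}$$

*Step 4: positivity.* Fix $z\in\mathbb T$. We first show that the quotient in (13) has modulus at most $C/W(a)$ for $\zeta\in\Gamma_a$.

If $|z-a|\ge W(a)/2$, then $|z-\zeta|\ge W(a)/4$, and $|\Omega(\zeta)/\Omega(z)|\le C$ by (10) and (11). If $|z-a|<W(a)/2$, then $z$ and $\zeta$ both lie in the disc of radius $W(a)/2$ about $a$. There $|\Omega'|\le C\eta_1/W(a)$ by (11) and Cauchy's estimate, while $|\Omega(z)|\ge c\eta_1$. The bound follows in both cases. As $\Gamma_a$ has length at most $\pi W(a)/L$,

$$|g_1(z)|\le C/L.\tag{15}$$

Next we compare $f_0(z)$ with a value of $f$ outside the unit disc. Let $\sigma$ be the smaller of $1$ and the distance from $z$ to the wide poles, with $\sigma=1$ if there are none. For $a$ narrow and $b$ wide,

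$$W(a)\le W(b)+|a-b|\le2|z-b|+|z-a|.$$

Together with $W\le1/2$, this gives $W(a)\le|z-a|+2\sigma$.

Put $z_x=(1+x\sigma)z$ for $0<x\le1$. For narrow $a$,

$$|z_x-a|\ge\max\{|z-a|,x\sigma\}\ge xW(a)/3\ge xL(1-|a|)/3.$$

So (12) yields

$$|f_1(z_x)|\le C/(xL).\tag{16}$$

In particular, $|f_0|\le C$ on the segment $\{z_x\mid1/2\le x\le1\}$. Apply Lemma 5.1 to $f_0$ with center $z$ and $t=\sigma$. The resulting circle encloses no pole of $f_0$, so $|f_0|\le C$ on the disc of radius $\sigma/4$ about $z$. By Cauchy's estimate,

$$|f_0(z_x)-f_0(z)|\le Cx\quad\text{for }x\le1/8.\tag{17}$$

Taking $x=L^{-1/2}$ and combining (15), (16) and (17),

$$|g(z)-f(z_x)|\le CL^{-1/2}.$$

By the maximum principle, $1/\kappa\le\operatorname{Re}f(z_x)\le\kappa$. Now fix $L$ so that $CL^{-1/2}\le1/(4\kappa)$, which gives property 4. With $L$ fixed we have $\eta\le\eta_1\le C\eta$. Then (10) and (14) give properties 2 and 3, and $|\tilde b-b|\le\eta_1^{1/\ell}\le C\eta^{1/\ell}$. ■

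*Proof of Proposition 4.2:* Put $e_j=r_j-\psi_j$ and

$$e(z)=e_0+2\sum_{j=1}^ne_jz^{-j}.$$

We use twice that, for a nonempty set $Z$ of at most $m$ points and $t>0$,

$$\int_{-\pi}^\pi\max\{t,\operatorname{dist}(e^{i\theta},Z)\}^{-2k}d\theta\le Ct^{1-2k}.\tag{18}$$

This holds because the part of $\mathbb T$ within distance $x$ of $Z$ has length at most $Cx$.

*The correction term.* Let $v$ be a monic polynomial of degree $k$, possibly complex, with zeros in the open unit disc and $|v|\ge t^k$ on $\mathbb T$. Let $P$ be the polynomial part of $z^{n-k}ve$, and put $h=P/(z^{n-k}v)$. Then $h$ is proper, $h=e+O(z^{-n-1})$, and $|P|\le C\varepsilon$ on $\mathbb T$. Applying (18) to the zeros of $v$,

$$\|h\|_\infty\le\frac{C\varepsilon}{\min_{\mathbb T}|v|},\qquad\|h\|_2^2\le C\varepsilon^2t^{1-2k}.\tag{19}$$

Replace $h$ by $\frac12\big(h(z)+\overline{h(\bar z)}\big)$. This preserves (19) and the relation $h=e+O(z^{-n-1})$. The new $h$ is real, and it has denominator $z^{n-k}u$ for any real polynomial $u$ divisible by $v$.

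Let $K\ge1$ be a large constant, to be fixed below.

*Case 1: $w^k\ge K\varepsilon$.* Take for $v$ a monic factor of $\omega$ of degree $k$, and take $t=w$. Then $\|h\|_\infty\le C/K$, which is at most $1/(4\kappa)$ for $K$ large. The function $f+h$ has denominator $z^{n-k}\omega q$, of degree $m+n-k$. By (19), $\Phi=\operatorname{Re}(f+h)$ has all the required properties.

*Case 2: $w^k<K\varepsilon$.* Put $t=\varepsilon^{1/k}$. It suffices to obtain $\|\Phi-\Psi\|_2^2\le Ct$, with a constant that may depend on $K$. Apply Lemma 6.1 with

$$\eta=K\varepsilon\Lambda,\qquad\Lambda=\begin{cases}1,&\ell=k,\\ t+\operatorname{diam}I,&\ell=k+1.\end{cases}$$

This is permitted if $\varepsilon_0\le\min\{1,\eta_0/(3K)\}$.

For $z\in\mathbb T$ write $x=\operatorname{dist}(z,I)$. If $x\ge t$, then $|\omega(z)|\ge x^k\Lambda/3$. This is clear for $\ell=k$. For $\ell=k+1$, it holds because the point of $I$ farthest from $z$ is at distance at least $\max\{x,\frac12\operatorname{diam}I\}\ge\Lambda/3$. Property 3 now gives $|g-f|\le CK\varepsilon\max\{t,x\}^{-k}$ on all of $\mathbb T$, and by (18),

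$$\|g-f\|_2^2\le CK^2t.\tag{20}$$

We claim that $\tilde\omega$ has a monic factor $v$ of degree $k$ with

$$|v|\ge c\sqrt K\,\varepsilon\quad\text{on }\mathbb T,\tag{21}$$

where $c$ does not depend on $K$. For $\ell=k$, take $v=\tilde\omega$ and use property 2. For $\ell=k+1$, take $v=\tilde\omega/(z-\tilde b)$ with any $b\in I$. Since $\varepsilon\le\Lambda^k$, we have $\eta^{1/\ell}\le\sqrt K\Lambda$, and so $|z-\tilde b|\le C(x+\sqrt K\Lambda)$. By property 2,

$$|v(z)|\ge c\,\frac{x^{k+1}+K\varepsilon\Lambda}{x+\sqrt K\Lambda}.$$

If $x\le\sqrt K\Lambda$, the fraction is at least $\sqrt K\varepsilon/2$. If $x>\sqrt K\Lambda$, it is at least $x^k/2\ge\sqrt K\varepsilon/2$. This proves (21).

Now fix $K$ large enough for Case 1, and so large that (21) and (19) give $|v|\ge t^k$ and $\|h\|_\infty\le1/(4\kappa)$. Put $\Phi=\operatorname{Re}(g+h)$.

The function $g+h$ has denominator $z^{n-k}\tilde\omega q$, which has degree $m+n-k$ and all its zeros in the open unit disc. By property 4, $1/(2\kappa)\le\Phi\le2\kappa$. By property 1, $g+h=f+e+O(z^{-n-1})$, so $\Phi\in\mathfrak F_{\mathbf r}$. Finally, (19) and (20) give $\|\Phi-\Psi\|_2^2\le Ct$. ■

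## VII. Estimation by matching sample covariances

Let $y_1,\dots,y_N$ be observed from a zero-mean stationary Gaussian process with spectral density $\Psi\in\mathcal P_0$, and let

$$\hat r_j=\frac1N\sum_{i=j+1}^Ny_iy_{i-j},\qquad\hat{\mathbf r}=(\hat r_0,\dots,\hat r_n).$$

The Toeplitz matrix of $\hat{\mathbf r}$ is almost surely positive definite. Call an estimator $\hat\Phi$ *$d$-matching* if, almost surely, it is rational of degree at most $d$ and belongs to $\mathfrak F_{\hat{\mathbf r}}$. It may otherwise be any measurable function of the sample.

*Theorem 7.1:* Let $d=m+n-k$ with $1\le k\le\min\{m,n\}$. For all sufficiently large $N$,

$$\inf_{\hat\Phi\ d\text{-matching}}\ \sup_{\Psi\in\mathcal P_0}\ \mathrm E\min\{1,D(\hat\Phi,\Psi)\}\asymp N^{-1/(2k)}.$$

The lower bound holds even if the estimator is told $\Psi$.

*Remark 7.1:* Since $d\ge m$, the true spectrum belongs to the model class. The lower bound is caused by the requirement of exact matching.

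*Proof:* Write $y=\Sigma^{1/2}\xi$, where $\xi$ is standard normal in $\mathbb R^N$ and $\Sigma$ is the Toeplitz covariance matrix, so that $\|\Sigma\|\le\kappa$. We have $N\hat r_j=y^TM_jy$ with $M_j$ symmetric and $\|M_j\|\le1$. For symmetric $M$, the variance of $\xi^TM\xi$ is $2\|M\|_F^2$. Since $\mathrm E\,\hat r_j=(1-j/N)\psi_j$, the errors $e_j=\hat r_j-\psi_j$ satisfy

$$\mathrm E\,e_j^2\le3\kappa^2/N,\qquad0\le j\le\sqrt N.\tag{22}$$

For the lower bound, take $\Psi=\Psi_s$ with $s=N^{-1/(2k)}$. By (8),

$$\|\Psi_s-1\|_2^2\le\|s/(z-1+s)\|_2^2\le s.$$

With $\mathbb I$ the identity matrix, it follows that $\|\Sigma^{1/2}-\mathbb I\|_F^2\le\|\Sigma-\mathbb I\|_F^2\le Ns$, and hence

$$\|\Sigma^{1/2}M_j\Sigma^{1/2}-M_j\|_F^2\le CNs.$$

For $1\le j\le n$, the difference $\sqrt Ne_j-N^{-1/2}\xi^TM_j\xi$ therefore tends to zero in mean square.

The sample covariances of unit Gaussian white noise at lags $1,\dots,n$, multiplied by $\sqrt N$, converge in law to a standard normal vector [18, Ch. 7]. So does $\sqrt N(e_1,\dots,e_n)$. Thus, for large $N$, the event

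$$|e_n|>N^{-1/2},\qquad|e_j|<2^{-n}N^{-1/2}\quad(1\le j<n)$$

has probability at least $c$. On this event $|e_n|s^{-k}>1$. Proposition 4.1(b) and (3) then give $D(\Phi,\Psi_s)\ge cs$ for every $\Phi\in\mathfrak F_{\hat{\mathbf r}}$ of degree at most $d$.

For the upper bound, put $J=\lfloor\sqrt N\rfloor$ and form the truncated correlogram $\hat\Psi=\sum_{|j|\le J}\hat r_{|j|}z^j$. By (22) and (2),

$$\mathrm E\|\hat\Psi-\Psi\|_2^2\le(2J+1)\frac{3\kappa^2}N+\frac{2m\kappa^2}J\le CN^{-1/2}.\tag{23}$$

Among the $\Phi\in\mathfrak F_{\hat{\mathbf r}}$ with $\deg\Phi\le d$ and $\Phi\ge1/(2\kappa)$, let $\hat\Phi$ be one whose $L_2$ distance to $\hat\Psi$ is within $N^{-1/2}$ of the infimum. If there is no such density, take $\Phi_{\rm ME}$. These conditions are semialgebraic in the coefficients and the data, so the choice can be made measurably.

Let $\hat\varepsilon=\max_{0\le j\le n}|e_j|$. By (22), $\mathrm E\,\hat\varepsilon^2\le C/N$, so the event $\hat\varepsilon>\varepsilon_0$ contributes at most $C/N$ to the truncated risk. On its complement, Proposition 4.2 and the triangle inequality give

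$$\|\hat\Phi-\Psi\|_2\le2\|\hat\Psi-\Psi\|_2+C\hat\varepsilon^{1/(2k)}+N^{-1/2}.$$

By Jensen's inequality, $\mathrm E\,\hat\varepsilon^{1/k}\le CN^{-1/(2k)}$. The upper bound now follows from (5) and (23). ■

For comparison, $\Psi+\operatorname{Re}e$ matches $\hat{\mathbf r}$ and is at least $1/(2\kappa)$ when $\hat\varepsilon$ is small. So, by (5) and (22), the solution $\Phi_{\rm IS}$ with the true spectrum as prior has truncated risk $O(1/N)$. With the same information, removing a single state raises the worst-case risk to order $N^{-1/2}$.

Moreover, (23) shows that the clipped correlogram $\max\{\hat\Psi,1/\kappa\}$ has risk $O(N^{-1/2})$. For $k\ge2$ it therefore has a better worst-case rate than every $d$-matching estimator.

## VIII. Conclusions

For scalar priors between fixed positive bounds, the degree $m+n$ obtained by Enqvist and Karlsson is the smallest at which the minimal Itakura-Saito distance can always be reached within a constant factor. Saving $k\le\min\{m,n\}$ states replaces a small distance by its $2k$-th root in the worst case, and this order can always be achieved. The loss comes from poles near the unit circle, and with a stability margin $w$ it is limited to a factor of order $w^{1-2k}$. The same exponent $1/(2k)$ governs Gaussian estimation under exact covariance matching.

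## IX. Future works

Two examples show that the upper bound needs its assumptions.

*Priors without a common positive lower bound.* Let $m=n=d=1$ and

$$\Psi=\frac{2-2\cos\theta+\beta}{2-2\cos\theta+\alpha},\qquad0<\beta<\alpha.$$

Let $\mathbf r$ be the covariances of $\Psi\cdot(1+\varepsilon\cos\theta)$, where $0<\varepsilon\le1/2$. Then $\Delta(\mathbf r,\Psi)\le\varepsilon^2$. As $\alpha\to0$ we have $\mathbf r\to(1,\varepsilon/2)$ uniformly in $\beta$, so we may fix $\alpha$ such that $r_0\ge1/2$ and $r_1>0$ for all $\beta$.

An interpolant $\Phi$ of degree at most one is a linear fractional function of $\cos\theta$. It is therefore monotone in $\cos\theta$, and it is increasing since $r_1>0$. So is $1/\Psi$, and Chebyshev's integral inequality gives

$$\langle\Phi/\Psi,1\rangle\ge r_0\langle1/\Psi,1\rangle\to\infty\quad\text{as }\beta\to0.$$

By Jensen's inequality, $\Delta_1\to\infty$, although $\Delta\le\varepsilon^2$.

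*Two channels.* Let $\Psi=\operatorname{diag}(1+\gamma\cos2\theta,\,1)$, and prescribe the matrix covariances $R_0=\mathbb I$ and $R_1=\varepsilon\mathbb I$ with $\varepsilon>0$ small. The prior and the maximum entropy interpolant both have shaping filters with two states. The interpolant $\Psi+2\varepsilon\cos\theta\,\mathbb I$ is at distance $O(\varepsilon^2)$ from the prior.

An interpolant with at most two states has $R_j=HF^{j-1}G$ for $j\ge1$, where $F,G,H$ are $2\times2$ matrices and $F$ is stable. From $HG=\varepsilon\mathbb I$ we get $R_2=\varepsilon HFH^{-1}$, so $|\operatorname{tr}R_2|\le2\varepsilon$. For the prior this trace is $\gamma/2$. The argument for (4), applied to the eigenvalues of $\Psi^{-1/2}\Phi\Psi^{-1/2}$, shows that the multichannel Itakura-Saito distance stays bounded away from zero as $\varepsilon\to0$.

It remains open which degrees and exponents replace those of Theorem 4.1 in these two settings, and how the constants in (7) depend on $m$ and $n$. It would also be of interest to know how much tolerance in the covariances, as allowed in [19] and [20], is needed to remove the loss in Theorem 7.1.
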